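# Thompson Sampling without Likelihoods for Exponential Family Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality results for Thompson Sampling assume exact posterior draws, which in practice requires a model with a known normalisation function. We show that neither is needed. In an exponential family of any dimension, an agent who can only simulate the model, and who replaces each posterior draw by a single step of the exchange algorithm, attains the Burnetas–Katehakis lower bound on the regret. This is one case of a general theorem. One step per round suffices for every Markov kernel that is reversible for the posterior, has a polynomially bounded density, and moves at speed at least $n^{-\alpha}$ after $n$ observations, for some $\alpha<1$. The theorem fails for $\alpha=1$. The chain need not approach the posterior, and may even become singular with respect to it. The proof rests on a concentration inequality for reversible chains whose own trajectory decides when their target changes.

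## 1 Introduction

In a parametric $K$-armed bandit, pulling arm $a$ produces an observation $x\sim p(\cdot\mid\theta_a)$ and a reward $r(x)$. The parameters $\theta_a\in\Theta\subset\mathbb R^d$ are unknown. Let $\mu(\theta)$ be the mean reward under $\theta$, and put $\mu_a=\mu(\theta_a)$ and $\mu^*=\max_a\mu_a$. If $N_{a,T}$ is the number of pulls of arm $a$ by the end of round $T$, the regret is
$$\mathcal R(T)=\sum_a(\mu^*-\mu_a)\,\mathbb E[N_{a,T}].$$
Write $\mathrm K(\theta,\theta')$ for the Kullback–Leibler divergence, and
$$\mathrm K_{\inf}(\theta,m)=\inf\{\mathrm K(\theta,\theta'):\mu(\theta')>m\}.$$
An algorithm whose regret is $o(T^\beta)$ for every $\beta>0$ and every instance satisfies, for each suboptimal arm [13, 4, 6],
$$\liminf_{T\to\infty}\frac{\mathbb E[N_{a,T}]}{\ln T}\ge\frac1{\mathrm K_{\inf}(\theta_a,\mu^*)}.\tag{1}$$

**Thompson Sampling.** Thompson Sampling (TS) draws a parameter from the posterior of each arm and pulls the arm whose draw has the largest mean. Korda, Kaufmann and Munos [12] studied its optimality in one-dimensional exponential families. Their algorithm takes the normalisation function $F$ and the mean function $\mu$ as inputs. They suggest Metropolis–Hastings for the sampling step, but analyse exact draws.

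Two obstacles separate such results from the complex models that motivate TS. First, a finite Markov chain gives inexact draws, whereas the optimal constant is decided by posterior events of probability $1/T$. Second, in families such as Markov random fields and random graph models, $F$ is unavailable. The likelihood, the mean function and the divergence are then unavailable too.

**Our Contributions.** We remove both obstacles with no loss in the leading term of the regret.

**Theorem 1.** *Suppose that the arms belong to a regular exponential family of any dimension, whose mean function is finite and has no local maximum. Take a Gaussian prior, restricted to $\Theta$, on the natural parameter. Then Algorithm 1, which uses only the sufficient statistic and a simulator of the model, satisfies on every instance*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\ln T}=\sum_{a:\mu_a<\mu^*}\frac{\mu^*-\mu_a}{\mathrm K_{\inf}(\theta_a,\mu^*)}.\tag{2}$$

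Algorithm 1 makes one Markov step per arm and round, with no burn-in or tempering. Theorem 1 follows from Theorem 3, which treats a whole class of samplers at once. The class contains every Metropolis–Hastings sampler whose proposal has a polynomially bounded density and a random walk component, whatever the rest of the proposal does. Proposition 4 shows that the exponent in our speed condition is sharp.

**Related Work.** Exact TS is optimal for Bernoulli arms [10, 2] and multinomial arms [19]. For Gaussian arms with unknown variance the answer depends on the prior [8]. Optimality of the Jeffreys prior in one dimension is stated in [12], though Appendix D shows that this statement needs a restriction. Also in one dimension, [9] avoids Markov chains by inverting the divergence. Sub-sampling algorithms [5, 3] are optimal without knowing the family when the reward is itself the one-dimensional sufficient statistic.

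Approximate sampling can cause linear regret even when its error is small [18]. Langevin versions of TS have logarithmic regret under strong log-concavity assumptions [15, 22, 21], with constants larger than that of (1). An amortised TS for simulator models is proposed in [11]. We know of no published proof that TS attains (1) with a Metropolis–Hastings sampler, or with a simulator alone.

Several ingredients are borrowed. The exchange algorithm is due to Murray, Ghahramani and MacKay [16]. Saturated arms come from [1, 10], and the bound on a likelihood through the volume of a small ball follows [12]. The path argument of Appendix C is in the style of [7]. In Section 4 we compare successive targets as in annealed importance sampling [17], and we pay for feedback with its entropy, an idea from thermodynamics [20].

**Paper Structure.** Section 2 introduces the models and samplers. Section 3 states the general bound and proves it from four results about a single chain. The main one is proved in Section 4, and the others in Appendices A to C. Appendix D contains the negative results.

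## 2 Exponential Families and Reversible Samplers

We consider densities
$$p(x\mid\theta)=A(x)\exp\big(\langle\theta,\psi(x)\rangle-F(\theta)\big),$$
with $\nabla^2F$ positive definite. The parameter space $\Theta\subset\mathbb R^d$ is an open convex set on which $F$ and $\mathbb E_\theta|r|$ are finite. The family is *regular* if $\Theta=\{F<\infty\}$.

On a simplex in $\Theta$, the densities are dominated by a constant times the sum of the densities at the vertices. Hence $\mu$ is continuous, and rewards are uniformly integrable over compact subsets of $\Theta$. If $r$ is a nonzero linear function of $\psi$, then $\nabla\mu$ never vanishes, so $\mu$ has no local maximum.

**KL-divergence.** The divergence is
$$\mathrm K(\theta,\theta')=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle .$$
It is convex in $\theta'$ and vanishes only at $\theta$. The *KL balls* $\{\theta':\mathrm K(\theta,\theta')\le h\}$ are therefore bounded, and shrink to $\theta$ as $h\to0$. In a regular family they are compact, because $F$ is lower semicontinuous on $\mathbb R^d$.

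**Priors.** We assume the following of the prior probability density $\pi$.

- **(P)** On $\Theta$ we have $ce^{-V}\le\pi\le Ce^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex and $V(\theta)\ge c|\theta|^2-C$, for some $c,C>0$.

This covers Gaussian priors. When $\Theta$ is bounded it covers every density bounded above and away from zero. We write $\pi_n$ for the posterior after $n$ observations.

**Samplers.** Given $n$ observations of an arm, a sampler provides a Markov kernel $P_n$ on $\Theta$. It moves from $\theta$ to $\theta'$ with density $k_n(\theta,\theta')$, and otherwise stays at $\theta$. It may depend on the observations in any measurable way, subject to three conditions.

- **(S1)** $\pi_n(\theta)k_n(\theta,\theta')=\pi_n(\theta')k_n(\theta',\theta)$.
- **(S2)** $k_n\le Bn^B$ for some constant $B$.
- **(S3)** There are $\alpha\in[0,1)$, $c>0$ and deterministic $\rho_n,\sigma_n\in(0,1]$ with $\rho_n\sigma_n\ge cn^{-\alpha}$, such that
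$$k_n(\theta,\theta')\ge\rho_n\sigma_n^{-d}\min\Big\{1,\frac{\pi_n(\theta'')}{\pi_n(\theta')}\Big\}$$
whenever $|\theta'-\theta|\le\sigma_n$ and $\theta'':=2\theta'-\theta\in\Theta$.

Thus a move of size $\sigma_n$ is attempted with probability of order at least $\rho_n$, and $\rho_n\sigma_n$ measures speed. The ratio in (S3) is the Metropolis ratio of the *next* step along the same line. This weak form is what allows a sampler to work without $F$.

**The Bandit Algorithm.** Fix starting points $\theta_{a,0}\in\Theta$ and pull each arm once, so that $N_{a,0}=1$. In round $t\ge1$, each arm draws $\theta_{a,t}\sim P_{N_{a,t-1}}(\theta_{a,t-1},\cdot)$. The arm with the largest index $I_{a,t}$ is pulled, with ties broken in a fixed order. The index is $\mu(\theta_{a,t})$, or an estimate of it made with fresh randomness, and satisfies the following.

- **(I)** For every KL ball and every $\delta>0$, the conditional probability that $|I_{a,t}-\mu(\theta_{a,t})|\ge\delta$ is $O(t^{-3})$, uniformly over $\theta_{a,t}$ in the ball.

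**Some Intuition.** After $n$ pulls of a suboptimal arm, the region $\{\mu>\mu^*\}$ has posterior mass about $e^{-n\mathrm K_{\inf}}$. A chain that preserves the posterior should enter it no more than about once every $e^{n\mathrm K_{\inf}}$ rounds, however poorly it mixes. This suggests $n\approx\ln T/\mathrm K_{\inf}$. The difficulty is feedback. The trajectory decides when the arm is pulled, each pull changes the kernel, and the resulting process preserves no posterior.

**Examples and Pseudocode.**

> **Algorithm 1: Thompson Sampling with a simulator**
>
> **Require:** sufficient statistic $\psi$, a simulator of observations and rewards, prior $\pi$, constants $s>0$ and $\alpha\in[0,1)$.
>
> Pull each arm once. Set $N_a=1$, and let $\Sigma_a$ be the value of $\psi$ observed.
>
> **For** $t=1,2,\dots$
>
> 1. For each arm $a$, with $\theta=\theta_{a,t-1}$:
>    - Draw $\theta'\sim\mathcal N(\theta,s^2N_a^{-2\alpha}\,\mathrm{Id})$.
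>    - If $\theta'\in\Theta$, simulate $N_a$ observations at $\theta'$, with sum of statistics $\Sigma'$, and accept with probability $\min\{1,\frac{\pi(\theta')}{\pi(\theta)}e^{\langle\theta'-\theta,\,\Sigma_a-\Sigma'\rangle}\}$.
>    - Set $\theta_{a,t}=\theta'$ on acceptance, and $\theta_{a,t}=\theta$ otherwise.
>    - Let $I_{a,t}$ be a median of $b_t=\lceil\ln^2(t+1)\rceil$ averages, each of $b_t$ rewards simulated at $\theta_{a,t}$.
> 2. Pull the arm with the largest index, and update its $N_a$ and $\Sigma_a$.

**Lemma 2.** *Assume (P).*

*(i) The kernel of Algorithm 1 satisfies (S1)–(S3). In a regular family its index satisfies (I).*

*(ii) A Metropolis–Hastings kernel satisfies (S1)–(S3) if its proposal density obeys $q_n\le Bn^B$, and $q_n(\theta,\theta')\ge\rho_n\sigma_n^{-d}$ for $|\theta'-\theta|\le\sigma_n$, with $\rho_n,\sigma_n$ as in (S3).*

*Proof.* (i) Let $q$ be the proposal density and $p_n$ the joint density of $n$ observations. Let $y$ be the real data and $y'$ the simulated data. The acceptance ratio equals
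$$W=\frac{\pi_n(\theta')\,p_n(y'\mid\theta)}{\pi_n(\theta)\,p_n(y'\mid\theta')}.$$
Hence
$$\pi_n(\theta)k_n(\theta,\theta')=q(\theta'-\theta)\int\min\{\pi_n(\theta)p_n(y'\mid\theta'),\ \pi_n(\theta')p_n(y'\mid\theta)\}\,dy',$$
which is symmetric. Condition (S2) holds because $k_n\le q$.

By Jensen's inequality, $\mathbb E\min\{1,W\}\ge1/(1+\mathbb E W^{-1})$. The moment generating function of $\Sigma'$ gives
$$\mathbb EW^{-1}=\frac{\pi(\theta)}{\pi(\theta')}\cdot\frac{p_n(y\mid\theta')}{p_n(y\mid\theta'')}\le C\,\frac{\pi_n(\theta')}{\pi_n(\theta'')},$$
since $\pi(\theta)\pi(\theta'')\le C\pi(\theta')^2$ by (P). So (S3) holds with $\sigma_n=n^{-\alpha}$ and constant $\rho_n$.

For (I), uniform integrability on a compact KL ball makes each average $\delta$-accurate with probability at least $3/4$ for large $t$. By Hoeffding's inequality the median then fails with probability at most $e^{-b_t/8}$.

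(ii) Here $k_n(\theta,\theta')=\min\{q_n(\theta,\theta'),\,q_n(\theta',\theta)\pi_n(\theta')/\pi_n(\theta)\}$, which gives (S1) and (S2). Condition (S3), with $\rho_n$ reduced by a constant factor, follows from $\pi_n(\theta)\pi_n(\theta'')\le C\pi_n(\theta')^2$. ∎

Part (ii) covers random walk Metropolis with step size $n^{-\alpha}$. It covers mixtures of that proposal with Langevin, variational or learned proposals of polynomially bounded density. It also covers a fixed-step random walk that is run only with probability $n^{-\alpha}$.

These chains need not approximate the posterior. Take $d\ge3$ and $\alpha=0$ in Algorithm 1, with a unique best arm $1$ and $\theta_{1,0}\ne\theta_1$. At round $t$ the posterior of that arm concentrates on the ball of radius $t^{-2/5}$ around $\theta_1$. The probability that any proposal has yet landed in this ball is $O(t^{1-2d/5})$, which tends to zero.

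## 3 Results and Proof of Regret Bound

Let $\mathrm K^-_a=\sup_{\delta>0}\mathrm K_{\inf}(\theta_a,\mu^*-\delta)$.

**Theorem 3 (Regret Bound).** *Assume (P), (S1)–(S3), (I) and $\mu^*<\sup_\Theta\mu$. For every suboptimal arm $a$ and every $h'\in(0,\mathrm K_a^-)$, there is a constant $C$ such that for all $T\ge1$,*
$$\mathbb E[N_{a,T}]\le\frac{\ln T}{h'}+C.$$

To deduce Theorem 1, note that $\mu^*<\sup\mu$ because $\mu$ has no local maximum. Compactness of KL balls gives a point $\theta'$ with $\mu(\theta')\ge\mu^*$ and $\mathrm K(\theta_a,\theta')=\mathrm K_a^-$. There are points of larger mean arbitrarily close to $\theta'$, so $\mathrm K_a^-=\mathrm K_{\inf}(\theta_a,\mu^*)$. Lemma 2, Theorem 3 and (1) now give (2), both for Algorithm 1 and for the samplers of Lemma 2(ii).

If $d=1$ and $\mu$ is strictly increasing, the arms can be ranked directly by $\theta_{a,t}$, which amounts to using exact indices. Then (2) holds on any open interval $\Theta$. This includes all the families listed in [12], with the Pareto family restricted to finite means.

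The condition $\alpha<1$ cannot be relaxed to $\alpha\le1$.

**Proposition 4.** *Let $d=1$ and $K=2$, with $\mu$ strictly increasing and exact indices. Suppose that for some constant $b$, the kernel $P_n$ always moves with probability at most $b/n$. Then (2) fails on some instance.*

The proof is in Appendix D. The rest of this section proves Theorem 3.

**Step 0: Notation.** Positive constants $c,C$ may change from line to line. They may depend on the instance, the algorithm and fixed parameters such as $\varepsilon,\delta,h$, but never on a round or a count.

When discussing one arm we drop its subscript, and translate $\Theta$ so that its true parameter is $0$. After adding a constant to $V$, we have $V(\theta)\ge c_0|\theta|^2$ for some $c_0>0$. Let $y_1,y_2,\dots$ be the arm's observations, and put
$$\xi_i=\psi(y_i)-\mathbb E\psi(y_i),\qquad S_n=\sum_{i\le n}\xi_i,\qquad U(\theta)=\mathrm K(0,\theta)=\ln\mathbb Ee^{\langle\theta,\xi_1\rangle}.$$
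The log-likelihood ratio, the energy and the unnormalised posterior are
$$\ell_n(\theta)=\langle\theta,S_n\rangle-nU(\theta),\qquad H_n=V-\ell_n,\qquad f_n=\pi e^{\ell_n}.$$
The function $H_n$ is convex, and $ce^{-H_n}\le f_n\le Ce^{-H_n}$. Convexity of $U$ gives the first inequality below, and (S1) and (S2) give the second:
$$|\theta|\le C(1+U(\theta)),\qquad k_n(\theta,\theta')\le Cn^Be^{H_n(\theta)}f_n(\theta').\tag{3}$$

Let $\mathcal G_s$ be generated by the *entire* observation sequences of all arms and by the algorithm's draws up to round $s$. Given $\mathcal G_s$, the state $\theta_{s+1}$ has law $P_{N_s}(\theta_s,\cdot)$. Let $\tau_k$ be the first round $s$ with $N_s=k$. Put
$$\gamma=\frac{1-\alpha}{d+6},\qquad m_k=\lceil k^{1-2\gamma}\rceil.$$
The *core* is $\mathcal C=\{U\le8\varepsilon\}$, where $\varepsilon\le1/4$ is always small enough for $\mathcal C$ to be a compact subset of $\Theta$. Round $s$ is *tame* if $H_{N_s}(\theta_s)\le N_s^{1+\gamma}$.

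**Step 1: Concentration Results.** Since $\xi_1$ has an exponential moment, Bernstein's inequality gives
$$\mathbb P(|S_n|>u)\le Ce^{-c\min(u^2/n,\,u)}.\tag{4}$$
Let $\mathcal D_n$ be the event that for all $k\ge n$ we have $|\xi_k|\le k^\gamma$, $|S_k|\le k$ and
$$|\ell_k(\theta)+kU(\theta)|\le\varepsilon k(1+U(\theta))\quad\text{for all }\theta\in\Theta.\tag{5}$$
By (3) and (4), $\mathbb P(\mathcal D_n^c)\le Ce^{-cn^\gamma}$. For fixed $h$ and large $n$, on $\mathcal D_n$, every round with $N_s\ge n$ and $U(\theta_s)\le h$ is tame.

**Lemma 5 (Descent).** *Let $n$ be large, let $k\ge n$, and let $\tau$ be a stopping time. On $\mathcal D_n\cap\{\tau<\infty,N_\tau\ge n\}$, the probability given $\mathcal G_\tau$ that the rounds $\tau,\dots,\tau+j-1$ are all tame, avoid the core and have count at most $k$ is at most $2\cdot2^{-j/k^{1-3\gamma}}$.*

Let $\mathcal E_n$ be the event that $\mathcal D_n$ holds and that, for every $k\ge n$ with $\tau_{k+m_k}<\infty$, some round in $[\tau_k,\tau_{k+m_k})$ visits the core or is not tame. This interval contains at least $m_k$ rounds, all with count at most $2k$. So Lemma 5 gives
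$$\mathbb P(\mathcal E_n^c)\le Ce^{-cn^\gamma}.\tag{6}$$

**Lemma 6 (Energy Bound).** *Let $L=\ln t$. With probability at least $1-Ct^{-2}$, we have $|S_n|\le CL\sqrt n$ for all $n\le t+1$, and $H_{N_s}(\theta_s)\le CN_sL^3$ for all $s\le t$.*

The next result takes the place of posterior concentration.

**Theorem 7 (Chain Concentration).** *Let $0<h'<h$ and $\varepsilon(12+h)<h-h'$. Let $(n_s)$ be a deterministic sequence in $[n,\infty]$. The probability that there are rounds $s_0<t$ with*
$$\theta_{s_0}\in\mathcal C,\qquad U(\theta_t)>h,\qquad N_s\ge n_s\ \text{ for all }s\in[s_0,t)$$
*is at most $2\sum_se^{-h'n_s}+Ce^{-cn^\gamma}$.*

Fix a large $t$, and put $L=\ln t$ and $\bar n=\lceil L^{4/\gamma}\rceil$. An arm is *saturated* at round $s\le t$ if $N_s\ge2\bar n$.

On the event of Lemma 6, every round $s\le t$ with $N_s\ge\bar n$ is tame. If $\mathcal E_{\bar n}$ also holds, a saturated arm has therefore already visited the core with count at least $\bar n$. Apply Theorem 7 with $n_s=\bar n$ for $s<t$ and $n_s=\infty$ afterwards. For every $h>0$ we obtain
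$$\mathbb P\big(\exists s\le t:\ N_s\ge2\bar n,\ U(\theta_s)>h\big)\le Ct^{-2}.\tag{7}$$

**Step 2: Lower Bounds on Exploration.** A *long stretch* is a set of $\lfloor t/(5K\bar n)\rfloor$ consecutive rounds in $(t/2,t]$. An arm *misses* a set $O$ on a stretch if, throughout the stretch, it is not pulled and its chain stays outside $O$.

**Lemma 8 (Visits).** *Let $O\subset\Theta$ be open and nonempty.*

*(i) If $O$ contains the true parameter, the probability that the arm misses $O$ on some long stretch while unsaturated is at most $C/(tL^2)$.*

*(ii) For any such $O$ there is $c>0$ such that the probability that the arm misses $O$ on some long stretch with count at most $cL$ is at most $Ct^{-c}$, whether or not $O$ contains the true parameter.*

Let arm $1$ be optimal. Fix $\delta>0$ such that $3\delta$ is smaller than $\sup\mu-\mu^*$ and smaller than every positive gap $\mu^*-\mu_a$. Choose two open balls with closures in $\Theta$: a ball $O_*$ around $\theta_1$ on which $\mu>\mu^*-\delta$, and a ball $O_+$ on which $\mu>\mu^*+2\delta$.

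By (7), (I) and continuity of $\mu$, outside an event of probability $Ct^{-2}$ the following hold for all arms $a$ and all $s\in(t/2,t]$:

- if $a$ is saturated at $s$, then $|I_{a,s}-\mu_a|\le\delta$;
- if $\theta_{a,s}\in O_*\cup O_+$, then $|I_{a,s}-\mu(\theta_{a,s})|\le\delta$.

At most $2K\bar n$ rounds pull an unsaturated arm. Hence there is a long stretch $\mathcal J$ on which only saturated arms are pulled.

If some optimal arm is saturated at $t$, its index at $t$ is at least $\mu^*-\delta$. Otherwise the arms pulled on $\mathcal J$ are suboptimal, so all indices on $\mathcal J$ are below $\mu^*-2\delta$. Arm $1$ then misses $O_*$ on $\mathcal J$. By Lemma 8(i),
$$\mathbb P\big(\max_aI_{a,t}<\mu^*-\delta\big)\le\frac C{t\ln^2t}.\tag{8}$$
In either case all indices on $\mathcal J$ are at most $\mu^*+\delta$, so an arm that is unsaturated at $t$ misses $O_+$ on $\mathcal J$. By Lemma 8(ii), every arm satisfies
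$$\mathbb P(N_{a,t}\le c\ln t)\le Ct^{-c}.\tag{9}$$

**Step 3: Concentration at the Logarithmic Scale.** Inequality (7) needs a polylogarithmic number of pulls. We now reduce this to the optimal number.

**Proposition 9.** *Let $0<h'<h$. There is $\eta>0$ such that for every arm and all $n,T$,*
$$\mathbb P\big(\exists t\le T:\ N_t\ge n,\ U(\theta_t)>h\big)\le CTe^{-h'n}+Ce^{-n^\eta}.$$

*Proof.* We may take $n$ large. Put $t_0=\lfloor\exp(n^{\gamma/5})\rfloor$. Applying (9) at dyadic times gives $c_1>0$ such that, with probability at least $1-Ct_0^{-c}$,
$$N_s\ge c_1\ln s\quad\text{for all }s\ge t_0/2.$$
Fix $h''\in(h',h)$. Take $\varepsilon$ small enough for Theorem 7 to apply to both pairs $(h'',h)$ and $(2/c_1,3/c_1)$.

With probability at least $1-C/t_0$ the chain visits the core during $(t_0/2,t_0]$. If the arm is saturated at $t_0$, this is (7) at level $8\varepsilon$. Otherwise the arm is not pulled on some long stretch, and Lemma 8(i) applies.

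Now use Theorem 7 with the pair $(2/c_1,3/c_1)$, taking $n_s=c_1\ln s$ for $s\ge t_0/2$ and $n_s=\infty$ before. Outside an event of probability
$$Ct_0^{-c}+Ce^{-c(\ln t_0)^\gamma}\le Ce^{-n^\eta},$$
we have $U(\theta_s)\le3/c_1$ for all $s>t_0$.

It follows that, with probability at least $1-Ce^{-n^\eta}$, every round with $N_s\ge n/2$ is tame. For $s>t_0$, use the bound just proved together with $\mathcal D_{n/2}$. For $s\le t_0$, use Lemma 6 and $(\ln t_0)^3\le n^{3\gamma/5}$.

Let $k=n-m_n$, so that $k\ge n/2$ and $k+m_k\le n$. On $\mathcal E_k$, the chain then visits the core with count at least $k$ before the count reaches $n$. Apply Theorem 7 to the pair $(h'',h)$, with $n_s=k$ for $s<T$ and $n_s=\infty$ afterwards. Since $h''k\ge h'n$ for large $n$, the result follows. ∎

**Step 4: Decomposition and Choice of Constants.** Let $a$ be suboptimal and $h'<\mathrm K_a^-$. Choose $\delta$ as in Step 2, and $h$, such that
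$$h'<h<\mathrm K_{\inf}(\theta_a,\mu^*-2\delta).$$
Then $\mu\le\mu^*-2\delta$ on the KL ball of radius $h$ around $\theta_a$. If $a$ is pulled in round $t$, at least one of three events occurs:

- **(A)** $\max_bI_{b,t}<\mu^*-\delta$;
- **(B)** $\mathrm K(\theta_a,\theta_{a,t})\le h$ and $I_{a,t}\ge\mu(\theta_{a,t})+\delta$;
- **(C)** $\mathrm K(\theta_a,\theta_{a,t})>h$.

The probabilities of (A) and (B) are summable in $t$, by (8) and (I). Label each pull of type (C) by the count $n$ that it produces. By Proposition 9, the expected number of these pulls up to round $T$ is at most
$$\sum_{n\ge1}\Big(\min\{1,CTe^{-h'n}\}+Ce^{-n^\eta}\Big)\le\frac{\ln T}{h'}+C.$$
This proves Theorem 3. ∎

**Remark (simulation cost).** An arm may discard a new observation when it already stores $M_t$ of them, where $M_t/(\ln t)^{4/\gamma}\to\infty$. Let $N$ count stored observations. Steps 1 to 3 are unchanged, since for large $t$ no unsaturated arm discards anything in $(t/2,t]$. In Step 4, a discarded pull of type (C) in a large round $t$ has probability $O(t^{-2})$ by (7). So Theorem 1 still holds with a polylogarithmic number of simulations per round.

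## 4 Chain Concentration: Proof of Theorem 7

We may take $n$ large. By (6) it suffices to bound the probability of the event intersected with $\mathcal E_n$. Put $D=\{8\varepsilon<U\le h\}$.

**Step 1: Extracting a Short Excursion.** Let $t$ be the first round after $s_0$ with $U(\theta_t)>h$. Let $s$ be the last visit to the core before $t$, and put $k=N_s\ge n_s$ and $m=m_{k+1}$.

The rounds strictly between $s$ and $t$ have their states in $D$, so they are tame and avoid the core. By the definition of $\mathcal E_n$, applied at $k+1$, we get $N_t\le k+m\le2k$.

It therefore suffices to prove the following for each fixed $s$. On $\mathcal D_n\cap\{\theta_s\in\mathcal C,\,N_s=k\ge n\}$, the probability given $\mathcal G_s$ of an excursion that stays in $D$ until it enters $\{U>h\}$, and makes at most $m$ pulls, is at most $2e^{-h'k}$.

By Lemma 5, started at $s+1$, such excursions of length greater than $k^2$ have probability at most
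$$2\cdot2^{-k^2/(2k)^{1-3\gamma}}\le e^{-h'k}.$$
It remains to treat lengths $j\le k^2$.

**Step 2: Fixing the Pattern of Pulls.** Fix $j$ and the counts $k_i=N_{s+i-1}$ for $1\le i\le j$. Define measures
$$\nu_1=\mathbf 1_{\mathcal C^c}\,P_{k_1}(\theta_s,\cdot),\qquad\nu_{i+1}=(\mathbf 1_D\,\nu_i)P_{k_{i+1}}.$$
Consider the law of $\theta_{s+i}$ on the event that the excursion has followed this pattern so far. By induction it is at most $\nu_i$, because requiring the next count to take a given value can only remove mass. So an excursion with this pattern has probability at most $\nu_j(U>h)$.

By (5), $H_k\le C+11\varepsilon k$ on the core. Leaving the core requires a move, so (3) gives
$$\nu_1\le Ck^Be^{11\varepsilon k}f_k.$$
By (S1), a bound of the form $\nu\le Mf_l$ is preserved by $P_l$. When the count increases from $l$ to $l+1\le2k$, we use that on the bounded set $D$,
$$\frac{f_l(\theta)}{f_{l+1}(\theta)}=e^{U(\theta)-\langle\theta,\xi_{l+1}\rangle}\le e^{Ck^\gamma}.$$
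There are at most $m$ increases. Hence
$$\nu_j\le Ck^Be^{11\varepsilon k+Cmk^\gamma}f_{k_j}.$$
Since $\pi$ is a probability density, (5) gives $\int_{U>h}f_{k_j}\le e^{-k((1-\varepsilon)h-\varepsilon)}$. Therefore
$$\nu_j(U>h)\le Ck^B\exp\big(-k(h-\varepsilon(12+h))+Cmk^\gamma\big).$$

**Step 3: Summing over Patterns.** A pattern is determined by its length and by at most $m$ pull times, so there are at most $k^{2(m+1)}$ patterns. Both $m\ln k$ and $mk^\gamma$ are $o(k)$, and $h-\varepsilon(12+h)>h'$. The sum over patterns is thus at most $e^{-h'k}$ for large $k$. Summing over $s$ completes the proof. ∎

## 5 Conclusions

In exponential families, Thompson Sampling attains the optimal regret constant with a simulator and one Markov step per arm and round. Detailed balance determines the constant. The remaining conditions on the sampler are of polynomial order, and accuracy of the individual draws is not among them.

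Three limitations remain. The additive constant in Theorem 3 is not explicit, and our proof makes it grow at least exponentially with the dimension. The simulator must be exact. Finally, (P) asks for Gaussian tails. Appendix D shows that the prior cannot be arbitrary even for exact draws, but we do not know whether Theorem 3 holds for all proper conjugate priors.

## References

[1] S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

[2] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

[3] D. Baudry, E. Kaufmann and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*, 2020.

[4] A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

[5] H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Annals of Statistics*, 2020.

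[6] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[7] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 1988.

[8] J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.

[9] T. Jin, P. Xu, X. Xiao and A. Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. arXiv:2206.03520, 2022.

[10] E. Kaufmann, N. Korda and R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.

[11] M. Kobiela and M. U. Gutmann. Amortized Thompson sampling and efficient information-directed sampling for simulator-based design. arXiv:2610.32514, 2026.

[12] N. Korda, E. Kaufmann and R. Munos. Thompson sampling for 1-dimensional exponential family bandits. *NIPS*, 2013. arXiv:1307.3400.

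[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[14] P. Marjoram, J. Molitor, V. Plagnol and S. Tavaré. Markov chain Monte Carlo without likelihoods. *PNAS*, 2003.

[15] E. Mazumdar, A. Pacchiano, Y.-A. Ma, P. Bartlett and M. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.

[16] I. Murray, Z. Ghahramani and D. MacKay. MCMC for doubly-intractable distributions. *UAI*, 2006.

[17] R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

[18] M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

[19] C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.

[20] T. Sagawa and M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Physical Review Letters*, 2010.

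[21] W. Wang, H. Zheng, G. Lin, W. Deng and P. Xu. Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023, 2025.

[22] H. Zheng, W. Deng, C. Moya and G. Lin. Accelerating approximate Thompson sampling with underdamped Langevin Monte Carlo. arXiv:2401.11665, 2024.

## Appendix A. Returning to the Core: Proof of Lemma 5

We first record three facts. Since $H_n(\theta)\ge c_0|\theta|^2-|\theta||S_n|$,
$$H_n\ge-C|S_n|^2,\qquad H_n(\theta)\le v\ \Longrightarrow\ |\theta|\le C(|S_n|+\sqrt{v_+}).\tag{10}$$
Integrating over level sets gives
$$\int_{H_n>v}f_n\le C\int_v^\infty e^{-w}\,\mathrm{vol}\{H_n\le w\}\,dw\le Ce^{-v}(1+|S_n|+\sqrt{v_+})^d.\tag{11}$$
A new observation changes the normalised energy by
$$\frac{H_{n+1}(\theta)}{n+1}-\frac{H_n(\theta)}n=-\frac{\langle\theta,\xi_{n+1}\rangle}{n+1}+\frac{\langle\theta,S_n\rangle-V(\theta)}{n(n+1)}.\tag{12}$$

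Work on $\mathcal D_n$ and put $Y_s=1+H_{N_s}(\theta_s)/N_s$. By (5), $Y_s\ge0$ when $N_s\ge n$. Consider a tame round $s$ with state $\theta\notin\mathcal C$ and count $i\in[n,k]$. By (3) and (5), every $x\in\Theta$ satisfies
$$|x|\le C(1+H_i(x)/i).\tag{13}$$
In particular $|\theta|\le Ci^\gamma$. We bound the three contributions to the drift of $Y$.

*Downhill moves.* Let $Z=\{U\le\varepsilon\}$. By (5), $H_i\le3\varepsilon i$ on $Z$ for large $i$, whereas $H_i(\theta)\ge5\varepsilon i$. Put $u=c_2\sigma_ii^{-\gamma}$ and, for $z\in Z$,
$$\theta'=\theta+u(z-\theta),\qquad\theta''=\theta+2u(z-\theta).$$
Take the constant $c_2$ small enough that $u\le1/2$, that $|\theta'-\theta|\le\sigma_i$, and that $|\theta'-\theta|$ is less than the positive distance between $\{U\le6\varepsilon\}$ and $\mathcal C^c$.

Then $U(\theta')>6\varepsilon$, so $H_i(\theta')\ge3\varepsilon i\ge H_i(z)$. Convexity gives
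$$H_i(\theta'')\le H_i(\theta')\le H_i(\theta)-2u\varepsilon i.$$
By (S3), $k_i(\theta,\theta')\ge c\rho_i\sigma_i^{-d}$. These points $\theta'$ fill a set of volume $u^d\,\mathrm{vol}(Z)$. The negative part of the change in $H_i$ therefore has expectation at least
$$c\rho_i\sigma_i^{-d}u^{d+1}i\ge ci^{1-\alpha-(d+1)\gamma}=ci^{5\gamma}.$$

*Uphill moves.* By (3) and (11), $H_i$ increases by more than $w$ with probability at most $Ci^C(1+w)^de^{-w}$. So the positive part of the change has expectation at most $C\ln i$.

*A new observation.* By the last bound and (13), $\mathbb E[|\theta_{s+1}|\mid\mathcal G_s]\le Ci^\gamma$. By (12), a pull adds at most $Ci^{\gamma-1}|\theta_{s+1}|$ to $Y$. Whatever the rule for pulling, its expected contribution is at most $Ci^{2\gamma-1}$.

For large $n$ these bounds combine to give
$$\mathbb E[Y_{s+1}-Y_s\mid\mathcal G_s]\le-ci^{5\gamma-1}\le-ck^{5\gamma-1}.$$
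At such a round $Y_s\le2k^\gamma$. By optional stopping, the expected length of a run of such rounds is at most $Ck^{1-4\gamma}$. By Markov's inequality, the run lasts $\lfloor k^{1-3\gamma}\rfloor$ rounds with probability at most $1/2$. Iterating this bound proves the lemma. ∎

## Appendix B. Bounding the Energy: Proof of Lemma 6

We may take $t$ large. Let $x_n=\theta_{\tau_n}$ be the state when the $n$-th observation is taken. Each of the following three events has probability at least $1-Ct^{-2}$.

**(a)** *For all $n\le t+1$, $|\xi_n|\le C_1L$ and $|S_n|\le C_1L\sqrt n$.*

This follows from (4) when $C_1$ is large.

**(b)** *Whenever $\tau_n<t$, $|S_n|\le t^2$ and $H_n(x_n)\le t^2$, we have*
$$H_n(\theta_s)\le H_n(x_n)+CL\quad\text{for }\tau_n<s\le\min(\tau_{n+1},t).$$

These rounds all use the kernel $P_n$. Decompose according to the time of the first move, and use (3) and the invariance of $f_n$. After $j\le t$ steps, the law of the chain on the event that it has moved is at most $Cjn^Be^{H_n(x_n)}f_n$. By (11), an increase of more than $w$ within $t$ steps has probability at most $Ct^C(1+w)^de^{-w}$. Take $w$ to be a large multiple of $L$, and sum over $n$.

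**(c)** *Put $v_n=x_n/n$, $W_n=-\langle v_n,\xi_n\rangle-c_0|v_n|^2/2$ and $C_2=2C_1/c_0$. For every $n$ with $\tau_n<\infty$,*
$$\sum_{i=2}^nW_i\,\mathbf 1\{|v_i|\le C_2L\}\le CL^2.$$

Here we do not condition on the observations. The state $x_i$ is determined before $y_i$ is revealed, so $\xi_i$ is independent of $x_i$ and of the earlier terms. Near zero we have $U(\theta)\le C|\theta|^2$. For $\lambda=c/L$ with $c$ small, and $|v|\le C_2L$, this gives
$$\ln\mathbb Ee^{-\lambda\langle v,\xi_i\rangle}=U(-\lambda v)\le\lambda c_0|v|^2/2.$$
The exponential of $\lambda$ times the sum is thus a supermartingale, with terms set to zero when $\tau_i=\infty$. Ville's inequality gives (c).

On (a), the terms omitted in (c) are negative, so the full sum obeys the same bound. Next, (12) and the inequality
$$\langle x,S_n\rangle-V(x)\le\frac{|S_n|^2}{2c_0}-\frac{c_0|x|^2}2$$
combine with (a) and (b) to give
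$$\frac{H_{n+1}(x_{n+1})}{n+1}\le\frac{H_n(x_n)}n+\frac{CL^2}n+W_{n+1},$$
provided $\tau_{n+1}\le t$ and $H_n(x_n)\le t^2$.

We start from $H_1(x_1)\le CL$. Summing the recursion shows by induction that $H_n(x_n)\le CnL^3$ whenever $\tau_n\le t$. This bound is below $t^2$ for large $t$, so the proviso holds throughout. Event (b) extends the bound to the rounds between pulls. ∎

## Appendix C. Reaching a Given Set: Proof of Lemma 8

Let $R$ be a sufficiently large fixed power of $L$. On the event of Lemma 6, and by (10), every $n<2\bar n$ satisfies
$$n,\ \ |S_n|,\ \ (\rho_n\sigma_n)^{-1},\ \ -\inf H_n\ \le R.$$
On the same event, every round $s\le t$ with $N_s=n$ has $|\theta_s|<R$ and $H_n(\theta_s)\le R$. Put $\Omega=\Theta\cap B(0,R)$. On any fixed closed ball in $\Theta$, the functions $\ell_n$ and $H_n$ are $CR$-Lipschitz.

**Step 1: Choosing a Target.** We show that, outside an event of the probability stated in the lemma, each relevant count $n$ admits a ball $Z$ of radius $1/R$ such that
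$$\sup_ZH_n\le\inf_\Omega H_n+\Lambda,\qquad\Lambda=L-\sqrt L.\tag{14}$$
The ball depends only on the observations, and its centre lies in a fixed closed ball inside $O$.

Fix $r_0>0$ such that the closed ball $B(0,2r_0)$ lies in $\Theta$, and also in $O$ in case (i). For $\theta\in\Omega$, concavity gives $\ell_n\ge(1-1/R)\ell_n(\theta)-C$ on the ball $(1-1/R)\theta+B(0,r_0/R)$, which lies in $\Omega$. Hence
$$(1-1/R)\,\ell_n(\theta)\le\ln\int_\Omega e^{\ell_n}+C\ln R.$$
The integral is a nonnegative martingale in $n$, with mean $\mathrm{vol}(\Omega)$. By Ville's inequality, for $1\le w\le t^2$ and outside an event of probability $1/w$,
$$\sup_\Omega\ell_n\le\ln w+C\ln L\quad\text{for all }n<2\bar n.\tag{15}$$

*Case (i).* Take $w=tL^2$, so that the right side of (15) is $L'=L+O(\ln L)$. Choose $\hat\theta\in\Omega$ with $H_n(\hat\theta)\le\inf_\Omega H_n+1$. If $|\hat\theta|\le r_0$, put $z=\hat\theta$. Otherwise put $z=r_0\hat\theta/|\hat\theta|$. In the second case concavity gives $\ell_n(z)\ge(r_0/|\hat\theta|)\ell_n(\hat\theta)$, so
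$$H_n(z)-H_n(\hat\theta)\le C+L'-\Big(c_0|\hat\theta|^2+\frac{r_0L'}{|\hat\theta|}\Big)\le C+L'-cL^{2/3}.$$
In both cases $Z=B(z,1/R)$ satisfies (14) for large $t$.

*Case (ii).* Take $w=\sqrt t$, so that $\inf_\Omega H_n\ge-L/2-C\ln L$. Centre $Z$ at a fixed point of $O$. Then $\sup_ZH_n\le C(1+n+|S_n|)$. For small $c$, (4) shows that this is at most $L/4$ for all $n\le cL$, outside an event of probability $Ct^{-c}$. So (14) holds again.

**Step 2: A Spectral Bound.** Fix the observations and $n$, and drop the subscript $n$. Let $J=\lceil2R^2/\sigma\rceil$. For $x\in\Omega$ and $z\in Z$, put
$$x_i=x+\tfrac iJ(z-x),\qquad0\le i\le J+1.$$
Consecutive points are within $\sigma/R$ of each other. For large $t$ all of them lie in $\Theta$.

By convexity, each increment $H(x_{i+1})-H(x_i)$ is at most the last one. The last one is at most $C$, by the Lipschitz bound near $z$. Also $H(x_i)\le H(x)+\Lambda$ for $i\le J$, by convexity and (14). With (S3), this gives for $0\le i<J$
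$$k(x_i,x_{i+1})\ge c\rho\sigma^{-d},\qquad f(x_i)\ge ce^{-\Lambda}f(x).\tag{16}$$

Let $G=\Omega\setminus Z$, and let $g\in L^2(f)$ vanish outside $G$. Then
$$g(x)^2\le J\sum_{i<J}\big(g(x_i)-g(x_{i+1})\big)^2.$$
Multiply by $f(x)$ and integrate over $x\in\Omega$ and $z\in Z$. Each map $(x,z)\mapsto(x_i,x_{i+1})$ is linear with determinant $J^{-d}$. By (16),
$$\mathrm{vol}(Z)\int g^2f\le\frac{Ce^\Lambda\sigma^dJ^{d+2}}\rho\iint f(u)k(u,v)\big(g(u)-g(v)\big)^2\,du\,dv.$$
By (S1), the double integral equals $2\langle g,g-Pg\rangle_f$.

The operator $Q=\mathbf 1_GP\mathbf 1_G$ is self-adjoint on $L^2(f)$, and $|\langle g,Qg\rangle_f|\le\langle|g|,Q|g|\rangle_f$. Consequently
$$\|Q\|\le1-\lambda,\qquad\lambda=R^{-C}e^{-\Lambda}.$$
The case $i=0$ of (16) shows that the chain moves from any $x\in\Omega$ with probability at least $c\rho\sigma^{-d}J^{-d}\mathrm{vol}(Z)$. After increasing $C$, this is also at least $\lambda$.

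**Step 3: Conclusion.** Let $j$ be the length of a long stretch. Start the chain at $x\in\Omega$ with $H(x)\le R$. It makes no move in its first $\lfloor j/2\rfloor$ steps with probability at most $e^{-\lambda\lfloor j/2\rfloor}$.

By (3), the probability that it first moves at step $i\le j/2$, and stays in $G$ from then until step $j$, is at most
$$Cn^Be^R\langle\mathbf 1_G,Q^{j-i}\mathbf 1_G\rangle_f\le Cn^BR^de^{2R}e^{-\lambda j/2}.$$
Now $\lambda j\ge e^{\sqrt L}/L^C$, which exceeds every power of $L$. So for large $t$ the chain stays in $G$ for all $j$ steps with probability at most $t^{-3}$.

On the event of Lemma 6, an arm that misses $O$ on a stretch stays in $G$ throughout it. Conditioning on $\mathcal G_s$ for the round $s$ before the stretch, and summing over $s\le t$, proves the lemma. ∎

## Appendix D. Limits of the Result: Proof of Proposition 4

Let $d=1$ and $K=2$, with $\mu$ strictly increasing. Suppose that an algorithm satisfies (2) on every instance. Fix $\theta_2<\theta_1$, and put
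$$\kappa=\mathrm K(\theta_2,\theta_1),\qquad X_T=\frac{\kappa N_{2,T}}{\ln T}.$$
Theorem 2 of [13] states that, for an algorithm with subpolynomial regret on every instance, $\mathbb P(X_T<1-\delta)\to0$ for every $\delta>0$. Since $\mathbb EX_T\to1$, it follows that
$$\mathbb E|X_T-1|\to0.\tag{17}$$

**Proof of Proposition 4.** Assume (2) on every instance. Let $n=\lfloor3\ln T/(4\kappa)\rfloor$, and let $\tau$ be the round in which the count of arm $2$ reaches $n$. By (17), $\mathbb P(\tau\le T/2)\to1$. Also $\mathbb P(\tau\le2n)\le\mathbb E[N_{2,2n}]/n\to0$.

On $\{\tau>2n\}$ both arms have at least $n$ observations at time $\tau$. With conditional probability at least $(1-2b/n)^n\to e^{-2b}$, neither chain moves during the next $n$ rounds. Arm $2$ is then pulled in all of them. Thus $X_T\ge3/2-o(1)$ with probability bounded away from zero, contradicting (17). ∎

**Exact matching is not optimal.** Another classical likelihood-free sampler [14] accepts a proposal only when the simulated statistic equals the observed one. Take Bernoulli arms, a Gaussian prior on $\theta$, and proposals drawn from the prior. The success probability then has a prior density bounded by some $b$, so the chain moves with probability at most $b/(n+1)$. This chain is reversible for the exact posterior, yet by Proposition 4 it is not asymptotically optimal.

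**The prior cannot be arbitrary.** Consider exact TS with the Jeffreys prior, as in [12], on two exponential arms with rates $\lambda_1<\lambda_2$. Let $x$ be the first reward of arm $1$. Until that arm is pulled again, its sampled rate is exponential with parameter $x$.

Let $\Lambda_s$ be the rate that arm $2$ would sample in round $s$ if it had been pulled in every earlier round. These variables are independent of $x$, and $\mathbb E\Lambda_s=s\lambda_2/(s-1)$ for $s\ge2$. So $\sum_{s\le t}\Lambda_s\le Ct$ with probability at least $1/2$, and
$$\mathbb P(N_{1,t}=1)=\mathbb E\,e^{-x\sum_{s\le t}\Lambda_s}=\mathbb E\Big[\frac{\lambda_1}{\lambda_1+\sum_{s\le t}\Lambda_s}\Big]\ge\frac ct.$$
Summing over $\sqrt T\le t\le T$ gives
$$\mathbb E\big[N_{2,T}\mathbf 1\{N_{2,T}\ge\sqrt T\}\big]\ge c\ln T,$$
which contradicts (17). Theorem 1 of [12] therefore fails, as stated, for exponential rewards on the full parameter space. In the last appendix of that paper, a constant that depends on the first rewards of the best arm is treated as deterministic. None of the proofs above relies on that theorem.
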